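# THE LIMITS OF CONVEXITY IN PROBABILISTIC CONSTRAINED PROGRAMMING WITH LÉVY PROCESSES

Claude

*Autonomous unpublished manuscript*

## Abstract

Prékopa proved that the probability that a stochastic process stays below a family of concave functions is logarithmic concave, provided the finite-dimensional distributions are logarithmic concave. We determine all real Lévy processes for which this conclusion holds: there must be no downward jumps, and the Lévy measure must have a nonincreasing density. For every other Lévy process, the feasible sets of probabilistic constraints formed from finitely many linear inequalities are Hausdorff dense among the nonempty compact subsets of $\mathbb R^n$, if the probability level may vary. When the upward jumps violate the condition, this already happens at each fixed level sufficiently near 1. For one compound Poisson process with a logarithmic concave jump density, deciding feasibility of a linear program with one joint probabilistic constraint is NP-hard at every fixed rational level in $(1/e,1)$.

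## 1 Introduction

Let $\beta_t$ be the demand accumulated up to time $t$, and let $u_t(x)$ be the supply provided up to that time by a decision $x$. The requirement that no shortage occur, with a prescribed reliability $p$, is the constraint

$$G(x):=\mathbf P\{u_t(x)\ge\beta_t,\ t\in T\}\ge p. \tag{1.1}$$

Prékopa [12, Theorem 4.1] showed, under regularity assumptions, that $G$ is logarithmic concave if the $u_t$ are concave and the finite-dimensional distributions of $\beta$ are logarithmic concave. His example is the Gaussian process.

Accumulated demands, inflows and insurance claims are often modelled by Lévy processes, that is, processes with stationary independent increments. On $T=[0,1]$ such a process satisfies Prékopa's hypothesis only if it has no jumps. Indeed, a logarithmic concave law has finite moments, and its fourth cumulant is at most an absolute constant times the squared variance. In the presence of jumps these two quantities have orders $t$ and $t^2$ as $t\to0$. We ask how far the conclusion extends beyond the hypothesis, and what remains of convexity when it fails.

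The closest positive results come from reliability theory. Savits [14] developed a theory of logarithmic concavity for monotone integrands. Badía, Sangüesa and Federgruen [1] proved that a random sum has a logarithmic concave distribution function if the number of terms is logarithmic concave and the terms have a nonincreasing density. Our sufficiency proof combines these two ideas.

The main contribution is the converse, together with the description of the feasible sets outside the good class. For many probabilistic constraints, convexity returns when $p$ is near 1; see Henrion and Strugarek [3] and Laguel, van Ackooij, Malick and Ramalho [6]. We show that, when the upward jumps have no nonincreasing density, no such threshold depending only on the process exists, even for linear inequalities.

NP-hardness is known when a finite distribution is part of the input [7], and for Gaussian coefficients at levels below $1/2$ [4]. In our example only the right-hand side is random, the process is fixed, and the level may be fixed as near 1 as desired.

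We use the following theorem of Prékopa [11].

**THEOREM 1.1.** *If $f(z,r)$ is logarithmic concave on $\mathbb R^m\times\mathbb R$, then $\int f(z,r)\,dr$ is logarithmic concave on $\mathbb R^m$.*

The results are formulated in Section 2, and sufficiency is proved in Section 3. Section 4 prepares the counterexamples, which are constructed in Sections 5 and 6. Section 7 shows that several features of the theorems cannot be improved. Section 8 contains a numerical example and the hardness result.

## 2 Probabilistic constraints with a Lévy process on the right-hand side

Let $\beta_t$, $t\ge0$, be a real Lévy process with $\beta_0=0$, whose paths are right continuous with left limits. Let $F_t$ be the distribution function of $\beta_t$ and $\nu$ the Lévy measure. Put $\bar\nu(a)=\nu((a,\infty))$ for $a>0$. The function $\bar\nu$ is convex exactly when $\nu$ has a nonincreasing density on $(0,\infty)$.

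We write $D_p=\{x:G(x)\ge p\}$. We speak of a *linear system* if $T$ is a finite subset of $(0,\infty)$ and every $u_t$ is affine on $\mathbb R^n$.

**THEOREM 2.1.** *The following statements are equivalent.*

(i) *$\nu((-\infty,0))=0$ and $\bar\nu$ is convex.*

(ii) *$G$ is logarithmic concave for every $T\subset[0,\infty)$ and all real concave functions $u_t$ on a convex subset of any $\mathbb R^n$.*

(iii) *$D_p$ is convex for every linear system with $T\subset(0,1]$ and every $0<p<1$.*

(iv) *Every nonempty set $D_p$ as in* (iii) *is connected.*

The implications (ii) ⇒ (iii) ⇒ (iv) are immediate, and (i) ⇒ (ii) is proved in Section 3. The implication (iv) ⇒ (i) follows from the next theorem, applied to a two-point set.

Let $K\subset U\subset\mathbb R^n$, where $n$ is arbitrary, $K$ is nonempty and compact, and $U$ is open. A linear system *realizes $(K,U)$ at level $p$* if

$$K\subset D_p\subset U.$$

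**THEOREM 2.2.**

(a) *Suppose that $\bar\nu$ is not convex. There is a $p_0<1$, depending only on the process, such that every pair $(K,U)$ with $K$ finite can be realized at every level $p\in[p_0,1)$ with $T\subset(0,1]$. If in addition there are no downward jumps, and arbitrarily large times are allowed, then every level $p\in(0,1)$ can be used.*

(b) *Suppose that on some interval $[y_1,y_2]\subset(0,\infty)$ the measure $\nu$ has a continuous density $\varphi$ with $\varphi(y_1)<\varphi(y_2)$. Then both assertions of* (a) *hold for all compact $K$.*

(c) *Suppose that $\nu((-\infty,0))>0$. Then every pair $(K,U)$ with $K$ finite can be realized with $T\subset(0,1]$ at all sufficiently small levels $p>0$. Here the bound on $p$ may depend on the pair.*

To obtain the Hausdorff density stated in the abstract, take for $K$ a finite net of a compact set and for $U$ a small neighbourhood of the net. In case (b), every compact smooth submanifold of $\mathbb R^n$ is a retract of a feasible set, since $U$ may be a tubular neighbourhood.

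Condition (i) holds for gamma and inverse Gaussian processes, for stable processes without downward jumps, and for compound Poisson processes with exponential jumps. Case (b) covers compound Poisson processes with lognormal jumps, or with gamma or Weibull jumps of shape greater than 1. The Poisson process falls under (a). Adding an independent Brownian motion, however large its variance, changes none of these statements.

## 3 Logarithmic concavity in the case of a nonincreasing Lévy density

The following lemma is a form of the closure properties in [14]. We include a proof.

**LEMMA 3.1.** *Let a random vector $\xi\in\mathbb R^m$ and a random variable $Y$ be independent, with logarithmic concave distribution functions $F$ and $F_Y$. If $d\ge0$, $d\ne0$, then $\xi+Yd$ has a logarithmic concave distribution function.*

*Proof.* Put $y(z,r)=\sup\{y:F(z-yd)\ge e^r\}$, with $\sup\emptyset=-\infty$. This function is concave, because the inequality defines a convex set of triples $(z,y,r)$. Since $F(z-yd)$ is nonincreasing and left continuous in $y$,

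$$\mathbf E\,F(z-Yd)=\int_{-\infty}^{\infty}\mathbf P\{F(z-Yd)\ge e^r\}e^r\,dr=\int_{-\infty}^{\infty}F_Y(y(z,r))e^r\,dr.$$

The last integrand is logarithmic concave in $(z,r)$, as $F_Y$ is nondecreasing and logarithmic concave. Theorem 1.1 applies. □

*Proof of* (i) ⇒ (ii) *in Theorem 2.1.* Let $\mathcal L$ be the class of laws on the line with logarithmic concave distribution function. It contains the normal laws and the point masses. It is closed under convolution by Lemma 3.1. It is also closed under weak limits, since the defining inequality passes to the limit at continuity points and extends by right continuity.

Suppose first that $\nu$ has finite mass $\lambda$. For $k>\lambda$ the distribution function of $(1-\lambda/k)\delta_0+\nu/k$ vanishes on $(-\infty,0)$ and is concave on $[0,\infty)$. This law therefore belongs to $\mathcal L$. So does the limit of its $k$-th convolution powers, which is the compound Poisson law with Lévy measure $\nu$. A drift and a Gaussian part may be added.

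If $\nu$ is infinite, replace its density $\varphi$ by $\min(\varphi,k)$. This gives a finite measure with nonincreasing density, and the corresponding laws converge as $k\to\infty$ by the Lévy–Khintchine formula. The same reasoning applies to $t\nu$. Thus every increment of $\beta$ has its law in $\mathcal L$.

Let $d_i\in\mathbb R^m$ have its first $i-1$ components equal to 0 and the others equal to 1. For $0=t_0\le t_1<\dots<t_m$,

$$(\beta_{t_1},\dots,\beta_{t_m})=\sum_{i=1}^m(\beta_{t_i}-\beta_{t_{i-1}})d_i. \tag{3.1}$$

Starting from $\xi=0$ and applying Lemma 3.1 repeatedly, we find that this vector has a logarithmic concave distribution function. That function is nondecreasing and the $u_t$ are concave. This proves (ii) for finite $T$ and, by a monotone limit, for countable $T$.

Let $T$ be arbitrary and fix $x$. For every rational $r$, choose a countable dense subset of $\{t\in T:u_t(x)<r\}$ containing all its points that are isolated from the right; there are only countably many such points. A right continuous path that exceeds $u_t(x)$ somewhere in $T$ does so at one of the chosen times. Hence the event in (1.1) is measurable, and one countable set of times serves for the three points occurring in a concavity inequality. □

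## 4 Short time intervals and reduction to a reverse convex inequality

A drift can be absorbed into the functions $u_t$. By [13, Theorem 27.4] we may therefore suppose in Sections 4–6 that one of the following holds:

(A) $F_t$ is continuous for every $t>0$;

(B) $\beta$ is a compound Poisson process without drift.

In both cases, for $t>0$,

$$\lim_{t'\to t}\ \sup_z\ \mathbf P\big(\{\beta_{t'}\le z\}\,\triangle\,\{\beta_t\le z\}\big)=0. \tag{4.1}$$

In case (B) the probability is at most $\mathbf P\{\beta_{t'}\ne\beta_t\}$. In case (A) it is at most $\mathbf P\{|\beta_{t'}-\beta_t|>\zeta\}+\mathbf P\{|\beta_t-z|\le\zeta\}$ for any $\zeta>0$, and $F_t$ is uniformly continuous.

**LEMMA 4.1.** *Let $0=\tau_0<\tau_1<\dots<\tau_m$ and $\xi_\varepsilon=(\beta_{\varepsilon\tau_1},\dots,\beta_{\varepsilon\tau_m})$. Let $E\subset\mathbb R^m$ be a Borel set at positive distance from the origin, with $\nu\{y:yd_i\in\partial E\}=0$ for all $i$. If $s(\varepsilon)\to s>0$ as $\varepsilon\downarrow0$, then for every real $b$*

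$$\frac1\varepsilon\mathbf P\{\xi_\varepsilon\in E,\ \beta_{s(\varepsilon)}\le b\}\longrightarrow\sum_{i=1}^m(\tau_i-\tau_{i-1})\int_{\{y:\,yd_i\in E\}}F_s(b-y)\,\nu(dy).$$

*Proof.* By (3.1), $\xi_\varepsilon$ has the law at time $\varepsilon$ of a Lévy process in $\mathbb R^m$. Its Lévy measure $\Lambda$ is the sum of the images of $(\tau_i-\tau_{i-1})\nu$ under $y\mapsto yd_i$. By [13, Corollary 8.9],

$$\varepsilon^{-1}\mathbf E\,\phi(\xi_\varepsilon)\to\int\phi\,d\Lambda \tag{4.2}$$

for bounded continuous $\phi$ vanishing near the origin. As usual in weak convergence, continuity $\Lambda$-almost everywhere suffices. In case (B) no continuity is needed, because two or more jumps have probability $O(\varepsilon^2)$. In particular $\mathbf P\{\xi_\varepsilon\in E\}=O(\varepsilon)$.

The probability in the lemma equals

$$\mathbf E\big[1_E(\xi_\varepsilon)F_{s(\varepsilon)-\varepsilon\tau_m}(b-\beta_{\varepsilon\tau_m})\big].$$

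By (4.1), replacing this distribution function by $F_s$ causes an error $o(\varepsilon)$. Now apply (4.2) to $\phi(z)=1_E(z)F_s(b-z_m)$. □

Let $\mathcal H_k$ be the class of functions

$$h(x)=\ell_1(x)^2+\dots+\ell_k(x)^2-f(x),$$

where the $\ell_j$ are affine and $f$ is a maximum of finitely many affine functions. We shall imitate the inequality $h\ge0$ by a probabilistic constraint.

A *polyhedral system* is a finite list of inequalities $v_i(x)\ge\beta_{t_i}$, $t_i>0$, in which each $v_i$ is a minimum of finitely many affine functions. Its probability is again denoted by $G(x)$. Given a closed cube $W$ and $\eta>0$, the system *separates $(h,W,\eta)$ at level $p$* if for some $\gamma>0$ and all $x\in W$

$$h(x)\ge\eta\ \Rightarrow\ G(x)\ge p+\gamma,\qquad h(x)\le-\eta\ \Rightarrow\ G(x)\le p-\gamma. \tag{4.3}$$

**LEMMA 4.2.** *For every pair $(K,U)$ there is a triple $(h,W,\eta)$ with the following property. If a polyhedral system separates the triple at a level $p\in(0,1)$, then a linear system realizes $(K,U)$ at that level. Its times lie in $(0,1]$ if those of the polyhedral system do. One can take $h\in\mathcal H_n$ in general, and $h\in\mathcal H_1$ if $K$ is finite.*

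*Proof.* Let $W=[-R,R]^n$, where $\|x\|_\infty\le R-2$ on $K$. We first construct an $h$ that is positive on $K$ and negative on $W\setminus U$.

In general, take a smooth $\phi$ equal to 1 on $K$ and to $-1$ outside $U$. For small $c>0$ the function $\|x\|_2^2-c\phi(x)$ is convex on $W$. Approximate it on $W$ within $c/2$ by a maximum $f$ of finitely many affine functions, and put $h=\|x\|_2^2-f$.

If $K=\{x_1,\dots,x_N\}$, choose a linear $\ell$ taking distinct values at these points. Let $c$ be a Lipschitz constant of $\ell^2$ on $W$ for the norm $\|\cdot\|_1$. For probability vectors $\theta$ write $x_\theta=\sum\theta_ix_i$, and define

$$f(x)=\min_\theta\Big\{\sum_i\theta_i\ell(x_i)^2+(c+1)\|x-x_\theta\|_1\Big\}.$$

As the everywhere finite value function of a linear program, $f$ is a maximum of finitely many affine functions. On $W$,

$$f(x)-\ell(x)^2\ge\min_\theta\Big\{\sum_i\theta_i\ell(x_i)^2-\ell(x_\theta)^2+\|x-x_\theta\|_1\Big\}.$$

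The first two terms form a variance, which vanishes only if $\theta$ is a unit vector. Also $f(x_i)\le\ell(x_i)^2$. Thus $\ell^2-f$ is zero on $K$ and negative on $W\setminus K$. Adding a small positive constant gives $h$.

In both cases compactness gives $\eta>0$ with $h\ge\eta$ on $K$ and $h\le-\eta$ on $W\setminus U$. To a separating system add the inequality

$$A(R-1-\|x\|_\infty)\ge\beta_1.$$

This lowers $G$ on $K$ by at most $1-F_1(A)$, and makes $G\le F_1(-A)$ outside $W$. For large $A$ we therefore have $\inf_KG>p>\sup_{\mathbb R^n\setminus U}G$.

Finally, split every inequality into its affine pieces, and decrease their times slightly so that they become distinct. By (4.1), the change of $G$ can be made arbitrarily small, uniformly in $x$. □

For $h=\ell^2-f\in\mathcal H_1$ there is a finite test of separation. Put $r_i=i\eta/2$. Replacing $\ell$ and $f$ by $\ell+c$ and $f+2c\ell+c^2$ leaves $h$ unchanged. Taking $c$ and then $m$ large, we may suppose that on $W$

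$$\ell>0,\qquad r_1\le\ell^2\le r_m,\qquad r_1\le f\le r_m. \tag{4.4}$$

**LEMMA 4.3.** *Assume* (4.4). *Suppose that a polyhedral system has probability $\Pi(f(x),\ell(x))$, where $\Pi(v,z)$ is nonincreasing in $v$ and nondecreasing in $z$. Suppose also that, for $1\le j,k\le m$, the value $\Pi(r_j,\sqrt{r_k})$ is greater than $p$ when $j<k$ and smaller than $p$ when $j>k$. Then the system separates $(h,W,\eta)$ at level $p$.*

*Proof.* If $h(x)\ge\eta$, then $f(x)\le r_j<r_{j+1}\le\ell(x)^2$ for some $j$, so $G(x)\ge\Pi(r_j,\sqrt{r_{j+1}})$. If $h(x)\le-\eta$, then likewise $G(x)\le\Pi(r_{j+1},\sqrt{r_j})$ for some $j$. Only finitely many values of $\Pi$ occur, which gives $\gamma$. □

## 5 Upward jumps without a nonincreasing density

In this section we prove parts (a) and (b) of Theorem 2.2. Suppose that $\bar\nu$ is not convex; this also follows from the hypothesis of (b). One inequality, imposed at a late time, will use up almost all of the permitted risk $1-p$. The small remainder will be spent on inequalities near time 0, which determine the shape of the feasible set.

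**LEMMA 5.1.** *Let $L>0$ and $0<\delta<1$. There is a $p_0\in(0,1)$ such that for every $p\in[p_0,1)$ there are $b>0$ and $s\in(0,1]$ with*

$$F_s(b)=p,\qquad F_t(b)>p\quad(0\le t<s),\qquad F_s(b-L)\ge(1-\delta)p. \tag{5.1}$$

*If there are no downward jumps then, after adding a suitable drift in case* (A), *every $p\in(0,1)$ admits $b,s>0$ satisfying* (5.1).

*Proof.* For $b>0$ the function $t\mapsto F_t(b)$ is continuous on $[0,\infty)$, by (4.1) and stochastic continuity at 0, and it starts from 1. Choose $b>L$ with

$$\mathbf P\{\sup_{t\le1}\beta_t\le b-L\}\ge1-\delta,$$

and put $p_0=F_1(b)$. The process has a nonzero independent compound Poisson component with positive jumps. Hence $\beta_1$ is unbounded above and $p_0<1$. For $p\in[p_0,1)$, the first time $s$ with $F_s(b)=p$ satisfies (5.1).

Without downward jumps, $\mathbf E\beta_1>-\infty$, so we may suppose that $\beta_t\to\infty$. In case (B) this is automatic. For any $p\in(0,1)$, the first time $s$ with $F_s(b)=p$ is then finite, and it tends to infinity with $b$. The concentration function of sums of independent, identically distributed, nondegenerate variables tends to zero [10, Chapter III]. Thus $F_s(b)-F_s(b-L)\to0$, and (5.1) holds for large $b$. □

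Given $p,b,s$ as in (5.1), define on $(0,\infty)$

$$\mu(dy)=F_s(b-y)\,\nu(dy),\qquad M(a)=\mu((a,\infty)).$$

Then

$$0\le\bar\nu(a)-M(a)/p\le\delta\bar\nu(a)+\bar\nu(L).$$

Nonconvexity of $\bar\nu$ is a strict inequality between three of its values. We can therefore fix $L$ and $\delta$, depending only on $\nu$, so that (5.1) implies all of the following.

1. $M$ is not convex.
2. If the support of $\nu$ has at least two points in $(0,\infty)$, so does that of $\mu$. If it has only one such point $a$, then $F_s(b-2a)>0$.
3. Under the hypothesis of (b), $\varphi(y_1)F_s(b-y_1)<\varphi(y_2)F_s(b-y_2)$.

This fixes $p_0$ independently of $n$, $K$ and $U$.

For a constant $C>0$ and small $\varepsilon>0$, let $s(\varepsilon)$ be the first time with

$$F_{s(\varepsilon)}(b)=p+C\varepsilon. \tag{5.2}$$

By (5.1) and continuity, $s(\varepsilon)\uparrow s$ as $\varepsilon\downarrow0$.

Call $a>0$ *irregular* if $M$ is convex in no neighbourhood of $a$. Convexity is a local property, so an irregular point exists. Every irregular point belongs to the support of $\mu$.

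**LEMMA 5.2.** *Suppose that there are $k$ distinct irregular points and one further point of the support of $\mu$ in $(0,\infty)$. Then every triple $(h,W,\eta)$ with $h\in\mathcal H_k$ is separated at level $p$ by a polyhedral system with times in $(0,s]$.*

*Proof.* Take disjoint compact intervals $I_0,\dots,I_k\subset(0,\infty)$, where $I_0$ is a neighbourhood of the further point and $I_1,\dots,I_k$ are neighbourhoods of the irregular points. There are smooth functions $w_j\ge0$, supported in the interior of $I_j$, with

$$\int w_0\,d\mu=1,\qquad\int w_j''(a)M(a)\,da=-2\quad(1\le j\le k).$$

Indeed, if the last integral were nonnegative for all such functions, then $M$ would agree almost everywhere with a convex function in the interior of $I_j$. By right continuity it would be convex there.

Choose $\rho>0$ with $\operatorname{supp}w_j+[-2\rho,2\rho]\subset I_j$ for all $j$. The functions

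$$\Psi_j(z)=\int w_j(a)M(a+z)\,da,\qquad|z|\le2\rho,$$

are smooth and nonnegative. They satisfy $\Psi_0(0)>0$, $\Psi_0'(0)=-1$, and $\Psi_j''(0)=-2$ for $j\ge1$.

We first approximate $h$ by means of these functions. For constants $A,A_0>0$ put

$$z_j(x)=\frac{\ell_j(x)}A\quad(j\ge1),\qquad z_0(x)=\frac1{A_0}\Big(A\sum_{j=1}^k\Psi_j'(0)\ell_j(x)-f(x)\Big).$$

Each $z_j$ is a minimum of finitely many affine functions. Let

$$A_j=A^2\quad(j\ge1),\qquad\Psi(z)=\sum_{j=0}^kA_j\Psi_j(z_j),\qquad C=\Psi(0)>0.$$

Taylor's formula gives, uniformly on $W$,

$$A^2\Psi_j(z_j(x))=A^2\Psi_j(0)+A\Psi_j'(0)\ell_j(x)-\ell_j(x)^2+O(1/A)\qquad(j\ge1)$$

and, for fixed $A$,

$$A_0\Psi_0(z_0(x))=A_0\Psi_0(0)-A\sum_{j=1}^k\Psi_j'(0)\ell_j(x)+f(x)+O(1/A_0).$$

The linear terms cancel in the sum. Taking first $A$ and then $A_0$ large, we obtain

$$z(x)\in[-\rho,\rho]^{k+1},\qquad|\Psi(z(x))-C+h(x)|\le\eta/4\qquad(x\in W). \tag{5.3}$$

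Next we replace the integrals by sums. Partition each $I_j$ into short intervals. From each piece on which $A_jw_j$ has positive integral, choose a node in $\operatorname{supp}w_j$ and give it this integral as weight. List all nodes as $a_1<\dots<a_m$, with weights $\omega_i$, and let $a_i\in I_{j(i)}$. Put

$$S(z)=\sum_{i=1}^m\omega_iM(a_i+z_{j(i)}).$$

On $[-2\rho,2\rho]^{k+1}$, the difference $|S-\Psi|$ is at most $\max_i\omega_i$ times the sum of the variations of $M$ over the $I_j$. We make it at most $\eta/12$. For $z$ in this cube the numbers $a_i+z_{j(i)}$ are positive and increase with $i$, because nodes in the same $I_j$ move together and stay in $I_j$.

Finally we turn the weights into lengths of time. Put $\tau_i=\omega_1+\dots+\omega_i$, define $s(\varepsilon)$ by (5.2), and let

$$R_\varepsilon(z)=\varepsilon^{-1}\mathbf P\{\beta_{s(\varepsilon)}\le b,\ \beta_{\varepsilon\tau_i}>a_i+z_{j(i)}\text{ for some }i\}.$$

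Since the bounds increase, the vector $yd_i$ violates one of them exactly when $y>a_i+z_{j(i)}$. By Lemma 4.1, $R_\varepsilon(z)\to S(z)$ whenever no bound is an atom of $\nu$. This excludes only countably many values of each coordinate of $z$.

Choose a finite rectangular grid in $[-2\rho,2\rho]^{k+1}$ that avoids these values, whose cells cover $[-\rho,\rho]^{k+1}$, and on each of whose cells $\Psi$ varies by at most $\eta/12$. For small $\varepsilon$ we have $|R_\varepsilon-S|\le\eta/12$ at all grid points. The function $R_\varepsilon$ is nonincreasing in each coordinate, so comparison with the lowest and highest vertices of a cell gives

$$|R_\varepsilon-\Psi|\le\eta/4\quad\text{on }[-\rho,\rho]^{k+1}. \tag{5.4}$$

Consider the polyhedral system

$$a_i+z_{j(i)}(x)\ge\beta_{\varepsilon\tau_i}\quad(1\le i\le m),\qquad b\ge\beta_{s(\varepsilon)}.$$

Its probability is $G(x)=p+C\varepsilon-\varepsilon R_\varepsilon(z(x))$. By (5.3) and (5.4),

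$$|G(x)-p-\varepsilon h(x)|\le\varepsilon\eta/2\qquad(x\in W).$$

Thus (4.3) holds with $\gamma=\varepsilon\eta/2$. □

If all upward jumps have the same size, no further support point is available. Its role is taken over by the sum of two jumps.

**LEMMA 5.3.** *Suppose that the restriction of $\nu$ to $(0,\infty)$ is $\lambda\delta_a$, $\lambda>0$. Then every triple $(h,W,\eta)$ with $h\in\mathcal H_1$ is separated at level $p$ by a polyhedral system with times in $(0,s]$.*

*Proof.* Assume (4.4), and put

$$C=r_{m+1},\qquad c_1=\lambda F_s(b-a)>0,\qquad c_2=\tfrac12\lambda^2F_s(b-2a)>0,$$

$$t_i=\varepsilon r_i/c_1,\qquad t_i'=\sqrt{\varepsilon(C-r_i)/c_2}\qquad(1\le i\le m).$$

Let $B=\{\beta_{s(\varepsilon)}\le b\}$. Let $\Pi(v,z)$ be the probability that $B$ occurs and that, for all $i$,

$$a+\kappa(r_i-\eta/4-v)\ge\beta_{t_i},\qquad 2a+\kappa\big(z-\sqrt{r_i+\eta/4}\,\big)\ge\beta_{t_i'}. \tag{5.5}$$

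Here $\kappa>0$ is fixed so small that the terms containing it have modulus below $a/2$ at all points $(v,z)=(r_j,\sqrt{r_k})$, $1\le j,k\le m$. Substituting $v=f(x)$ and $z=\ell(x)$ gives a polyhedral system.

Fix $(v,z)=(r_j,\sqrt{r_k})$. The first bound in (5.5) is below $a$ exactly for $i\le j$, and the second is below $2a$ exactly for $i\ge k$. All bounds are farther than some $\zeta>0$, independent of $\varepsilon$, from the multiples of $a$.

Write $\beta_t=aN_t+Z_t$, where $N$ is a Poisson process of rate $\lambda$ and $Z$ is an independent Lévy process without upward jumps. Let $E$ be the event that (5.5) fails for some $i$, and let $E_0$ be the same event with $aN$ in place of $\beta$.

The Lévy–Khintchine formula gives $\mathbf Ee^{qZ_t}\le e^{ctq^2}$ for $q\ge1$, with a constant $c$. Taking $q=t^{-1/2}$ yields

$$\mathbf P\{Z_t>\zeta\}\le e^{c-\zeta/\sqrt t}\qquad(0<t\le1).$$

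All times in (5.5) are $O(\sqrt\varepsilon)$, so $\mathbf P(E\setminus E_0)=o(\varepsilon)$.

The event $E_0$ contains

$$E_1=\{N_{t_j}=1\},\qquad E_2=\{N_{t_k'}=2\}.$$

The rest of $E_0$ lies in $\{N_{t_m}\ge2\}\cup\{N_{t_1'}\ge3\}$, which has probability $O(\varepsilon^{3/2})$. In particular $\mathbf P(E_0)=O(\varepsilon)$. Also $\mathbf P(E_1\cap E_2)=O(\varepsilon^{3/2})$.

On $E_0\setminus E$ we have $Z_t<-\zeta$ at one of the times in (5.5). This has probability $o(1)$ and is independent of $E_0$, so $\mathbf P(E_0\setminus E)=o(\varepsilon)$. Consequently

$$\mathbf P(B\cap E)=\mathbf P(B\cap E_1)+\mathbf P(B\cap E_2)+o(\varepsilon).$$

For $t<s(\varepsilon)$, the variable $\beta_{s(\varepsilon)}-aN_t$ is independent of $N_t$ and differs from $\beta_{s(\varepsilon)}$ with probability at most $\lambda t$. With (4.1) this gives $\mathbf P(B\mid E_i)\to F_s(b-ia)$ for $i=1,2$. Hence

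$$\mathbf P(B\cap E_1)=\varepsilon r_j+o(\varepsilon),\qquad\mathbf P(B\cap E_2)=\varepsilon(C-r_k)+o(\varepsilon).$$

By (5.2),

$$\Pi(r_j,\sqrt{r_k})=p+\varepsilon(r_k-r_j)+o(\varepsilon).$$

Lemma 4.3 applies for small $\varepsilon$. □

*Proof of Theorem 2.2* (a) *and* (b). If the support of $\nu$ has at least two points in $(0,\infty)$, Lemma 5.2 applies with $k=1$. Otherwise Lemma 5.3 applies. In either case Lemma 4.2 proves (a) for the levels provided by Lemma 5.1.

For (b), the measure $\mu$ has density $g(y)=\varphi(y)F_s(b-y)$ on $[y_1,y_2]$. This function is left continuous, satisfies $g(y+)\le g(y)$, and has $g(y_1)<g(y_2)$.

Suppose that $(y_1,y_2)$ contained only finitely many irregular points. On each open interval into which they divide it, $M$ would be convex. Since $g=-M'$ almost everywhere and $g$ is left continuous, $g$ would be nonincreasing there. As $g$ has no upward jumps, it would be nonincreasing on all of $[y_1,y_2]$, a contradiction.

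There are thus infinitely many irregular points. Lemma 5.2 applies with $k=n$ for every $n$, and Lemma 4.2 completes the proof. □

## 6 Downward jumps

Here the inequalities force an early jump. The probability then becomes, to first order, a product of two factors that can be prescribed separately.

*Proof of Theorem 2.2* (c). Take the triple $(h,W,\eta)$ of Lemma 4.2, with $h\in\mathcal H_1$, and assume (4.4). Choose $a>0$ with $\nu((-\infty,-a))>0$ and $\nu(\{-a\})=0$. Put

$$Q(b)=\int_{(-\infty,-a)}F_1(b-y)\,\nu(dy).$$

The jumps below $-a$ form an independent compound Poisson component, so $\beta_1$ is unbounded below and $Q$ is everywhere positive. By dominated convergence, $Q(b)\to0$ as $b\to-\infty$.

There is therefore an increasing, concave, piecewise affine function $\psi$ on $\mathbb R$, with finitely many pieces, such that

$$q_i=Q(\psi(\sqrt{r_i}))\quad\text{satisfy}\quad0<q_1<\dots<q_m.$$

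To construct it, choose the values at $\sqrt{r_m},\dots,\sqrt{r_1}$ in this order. Take each so low that $Q$ strictly decreases and the new slope exceeds the preceding one.

Fix $0<\kappa<a/r_m$. Let $\Pi(v,z)$ be the probability of the system

$$\kappa(r_i-\eta/4-v)\ge\beta_{\varepsilon/q_i}\quad(1\le i\le m),\qquad-a\ge\beta_{2\varepsilon/q_1},\qquad\psi(z)\ge\beta_1.$$

Substituting $v=f(x)$ and $z=\ell(x)$ gives a polyhedral system, with times in $(0,1]$ for small $\varepsilon$.

Let $v=r_j$. The first $m$ bounds are nonzero and exceed $-a$. They are negative exactly for $i\le j$, that is, from time $\varepsilon/q_j$ onwards. A path consisting of a single jump of size $y$ therefore satisfies the first $m+1$ inequalities exactly when $y\le-a$ and the jump occurs by time $\varepsilon/q_j$. Lemma 4.1, with $s(\varepsilon)=1$, yields

$$\varepsilon^{-1}\Pi(r_j,\sqrt{r_k})\to q_k/q_j.$$

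For all small $\varepsilon$, the hypotheses of Lemma 4.3 hold with $p=\varepsilon$. Lemma 4.2 finishes the proof. □

Theorems 2.1 and 2.2 are now proved.

## 7 The restrictions on the level and the order of concavity

On a fixed horizon, the restriction to high levels in Theorem 2.2 (a), (b) cannot be dropped. For a compound Poisson process of rate $\lambda$ with positive jumps, $T\subset(0,1]$ and $0<p\le e^{-\lambda}$, the set $D_p$ equals the convex set $\{x:u_t(x)\ge0,\ t\in T\}$.

Part (c), on the other hand, cannot be extended to high levels.

**PROPOSITION 7.1.** *Let $\beta_t=X_t-N_t$, where $X$ is a standard Brownian motion and $N$ is an independent Poisson process of rate $\lambda$. Then $D_p$ is convex for every linear system with $T\subset(0,1]$ and every $p\ge1-e^{-\lambda}/2$.*

*Proof.* Let $\Gamma$ be the distribution function of $(X_t)_{t\in T}$ and $\Phi$ the standard normal distribution function. By Ehrhard's inequality for convex sets [2], $\Phi^{-1}\circ\Gamma$ is concave. Hence $\Gamma$ is concave on the convex set $V=\{\Gamma\ge1/2\}$.

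The set $V$ is stable under addition of nonnegative vectors, so $F(z)=\mathbf E\,\Gamma(z+(N_t)_{t\in T})$ is also concave on $V$. Since $1-F\ge e^{-\lambda}(1-\Gamma)$, the set $\{F\ge p\}$ lies in $V$ and is convex. Its affine preimage is $D_p$. □

The proof shows that in the Gaussian case $G$ is even concave at high levels. No improvement of this kind holds for the whole class of Theorem 2.1.

**PROPOSITION 7.2.** *Let $\beta$ be the compound Poisson process of rate 1 with jumps uniform on $[0,1]$. For all $\alpha>0$ and $p<1$ there are an interval $T\subset[0,1]$, affine functions $u_t$, and a segment on which $G>p$ but $G^\alpha$ is not concave.*

*Proof.* Put $g(r)=1/(1+\delta-r)$, with $\delta>0$ so small that $J=\int_0^1g>1/\alpha$. Let $v_x(r)=(1+r)/3+xg(r)$. Fix $x_0>0$ so that, for $|x|\le x_0$, the function $v_x$ increases on $[0,1]$ and has values in $(0,1)$. Take $T=[0,\varepsilon]$ and $u_t(x)=v_x(t/\varepsilon)$.

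Separating the cases of zero, one, two and more jumps gives

$$e^\varepsilon G(x)=1+\varepsilon\int_0^1v_x+\varepsilon^2\iint_{0<r<r'<1}\Big(v_x(r)v_x(r')-\tfrac12v_x(r)^2\Big)dr\,dr'+O(\varepsilon^3).$$

Thus

$$\log G(x)=-\varepsilon+\varepsilon\int_0^1v_x-\frac{\varepsilon^2}2\int_0^1(1-r)v_x(r)^2\,dr+O(\varepsilon^3),$$

and

$$\frac{G(x_0)^\alpha+G(-x_0)^\alpha}{G(0)^\alpha}-2=\alpha\varepsilon^2x_0^2\Big(\alpha J^2-\int_0^1(1-r)g(r)^2\,dr\Big)+O(\varepsilon^3).$$

The last integral is at most $J$, so the right-hand side is positive for small $\varepsilon$. Finally, $G\ge e^{-\varepsilon}>p$ on $[-x_0,x_0]$ for small $\varepsilon$. □

We have not determined which processes with downward jumps give convex feasible sets at all high levels. Nor have we determined whether all compact $K$ can be admitted in parts (a) and (c) of Theorem 2.2.

## 8 A numerical example and the complexity of deciding feasibility

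Let $\beta$ be the compound Poisson process of rate 1 whose jumps have the logarithmic concave density $2y$ on $[0,1]$. The reflected density $2(1-y)$ would always give convex feasible sets, by Theorem 2.1.

Let $0\le t_0<\dots<t_k$ and $0\le z_1\le\dots\le z_k\le1$, and put $\theta=t_k-t_0$. The sum of two jumps is at most 1 with probability $1/6$. Counting jumps therefore gives

$$\mathbf P\{\beta_{t_0}\le0,\ \beta_{t_i}\le z_i\ (1\le i\le k)\}=e^{-t_k}\Big(1+\sum_{i=1}^k(t_i-t_{i-1})z_i^2+R\Big), \tag{8.1}$$

where $0\le R\le(e^\theta-1-\theta)/6$.

Consider the constraint

$$G(x)=\mathbf P\{x\ge\beta_{0.05},\ 1-x/4\ge\beta_{0.1}\}\ge0.95.$$

At $x=0,\frac14,\frac12$ the sum $z_1^2+z_2^2$ equals $1,\frac{241}{256},\frac{65}{64}$, respectively, and $R<0.00087$. Hence

$$G(0)>0.95,\qquad G(\tfrac14)<0.9483,\qquad G(\tfrac12)>0.95.$$

Two inequalities thus suffice to disconnect the feasible set. With more inequalities, the squares in (8.1) can enforce integrality, by a device familiar from concave quadratic programming [8, 9].

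**THEOREM 8.1.** *Fix the above process and a rational $p\in(1/e,1)$. Given a rational polytope and a linear system with rational coefficients and rational times in $(0,1]$, it is NP-hard to decide whether the polytope meets $D_p$.*

*Proof.* It is NP-complete to decide whether $Ax=\mathbf 1$, with $A$ a 0–1 matrix, has a solution in $\{0,1\}^n$ (exact cover [5]). We may suppose that $n$ is large. Take the polytope $\{x\in[0,1]^n:Ax=\mathbf 1\}$. Put $m=2n+1$ and

$$z_i(x)=\frac{i+(-1)^i\big(x_{\lceil i/2\rceil}-\frac12\big)}m,\qquad1\le i\le2n.$$

On the unit cube, $0\le z_1\le\dots\le z_{2n}\le1$. When the squares are expanded, the cross terms cancel in pairs, and

$$S(x):=\sum_{i=1}^{2n}\frac{z_i(x)^2}i=S^*-\frac1{m^2}\sum_{i=1}^{2n}\frac{x_{\lceil i/2\rceil}(1-x_{\lceil i/2\rceil})}i,$$

where $S^*=m^{-2}\sum_{i=1}^{2n}(i+1/(4i))\le1$.

A 0–1 solution has $S=S^*$. If there is none, every point of the polytope has a coordinate at distance at least $1/n$ from $\{0,1\}$. Otherwise rounding would change each row sum by less than 1 and would produce a solution. For this coordinate $x_j(1-x_j)\ge1/(2n)$, so $S\le S^*-m^{-4}$ throughout the polytope.

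Let $\varepsilon=m^{-6}$. In polynomial time we can find a rational $t_{2n}$ with

$$1+\varepsilon S^*-\tfrac12m^{-10}\le pe^{t_{2n}}\le1+\varepsilon S^*.$$

Define $t_{i-1}=t_i-\varepsilon/i$ for $i=2n,\dots,1$. Then $\theta\le m\varepsilon$. All times tend to $\log(1/p)$ as $n\to\infty$, so they lie in $(0,1)$ for large $n$. Use the linear system

$$0\ge\beta_{t_0},\qquad z_i(x)\ge\beta_{t_i}\quad(1\le i\le2n).$$

By (8.1), on the unit cube

$$e^{t_{2n}}G(x)=1+\varepsilon S(x)+R,\qquad0\le R\le\theta^2/6\le m^{-10}/6.$$

A 0–1 solution therefore satisfies $G\ge p$. If no such solution exists, then on the polytope

$$e^{t_{2n}}G(x)\le1+\varepsilon S^*-\tfrac56m^{-10}<pe^{t_{2n}}.$$

This proves the theorem. □
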